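\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\para}[1]{\par\addvspace{0.8\baselineskip}\noindent\textbf{#1.}\enspace\ignorespaces}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tth}{{\tilde\theta}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\U}{\mathcal U_{\tau,\varepsilon}}
\newcommand{\Uev}{\mathcal U^{\mathrm{ev}}_{\tau,\varepsilon}}

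\title[Entropy Regularization Exactly Solves Robust Continuous-Time RL]
{Entropy Regularization Exactly Solves Robust Problems with Uncertain
Dynamics in Continuous-Time Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cao, Acero, \v{S}i\v{s}ka and Zhang showed that, in a finite continuous-time
Markov decision process, the entropy-regularized value of the logarithmic reward
gives a lower bound on the worst-case value over a policy-dependent set of reward
and transition perturbations. We replace this bound by equalities, on general
Borel spaces. First, the entropy-regularized optimal policy is the unique
stationary maximin policy for a set that does not depend on the policy, and the
maximized bound is the value of that game. Second, for any prescribed range of
rewards, we find the exact worst-case value over a set containing theirs. It is
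the supremum of a family of entropy-regularized certificates, of which their bound
is one member, and the improvement can be an arbitrarily large factor. Third, for
event-driven dynamics we prove an exact equivalence even when only the transitions
are uncertain, over a set that depends on neither the policy nor the reward. The
last two equalities allow history-dependent perturbations.
\end{abstract}

\keywords{Entropy regularization; robust reinforcement learning; transition
uncertainty; strong duality; continuous-time Markov decision processes}

\maketitle

\section{Introduction}

A policy obtained by reinforcement learning (RL) is rarely deployed in the model
on which it was trained. Robust RL prepares for this by fixing a set of models and
maximizing the worst value over that set \cite{Iyengar,Nilim,Wiesemann}. Entropy
regularization needs only the nominal model, and it is natural to ask which robust
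problem, if any, it solves.

For uncertain rewards this is understood through convex duality
\cite{Husain,EL,Brekelmans}. For uncertain dynamics, the known guarantees for
entropy regularization are lower bounds \cite{EL,Ashlag,Cao}. In continuous time,
Cao, Acero, \v{S}i\v{s}ka and Zhang \cite{Cao} bound the worst-case value from
below by the exponential of an entropy-regularized objective with logarithmic
reward. They point out three limitations: their robust sets depend on the policy,
their certificates can be conservative, and their spaces are finite.

The first two limitations matter for the interpretation of the bound. When each
policy faces its own set, the bound does not show that one policy is more robust
than another. When only the dynamics are perturbed, the bound never exceeds the
geometric mean of the reward, however small the set is. We therefore ask:
\begin{quote}
\emph{Is entropy-regularized control exactly equivalent to a robust problem with
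uncertain dynamics, in which all policies face the same set of models?}
\end{quote}

\para{Our Contribution}
We answer this question for continuous-time Markov decision processes (CTMDPs)
with Borel state and action spaces, using the perturbation cost of \cite{Cao}.
\begin{itemize}[leftmargin=10mm]
\item For joint perturbations, we give a policy-independent set on which the
maximized bound of \cite{Cao} is the exact robust value. The entropy-regularized
optimal policy attains it. Every policy with a different occupancy measure is less
robust, by an explicit factor (Theorem~\ref{thm:saddle}).
\item For every policy and every range of perturbed rewards, we determine the
exact worst-case value over an enlargement of the set in \cite[Theorem 3.6]{Cao}
(Theorem~\ref{thm:fixed}). That theorem follows by choosing the trivial dual
variable. Under transition-only perturbations, a better choice removes the
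geometric-mean gap (Proposition~\ref{prop:var}). We also give the sharp form of
the occupancy bound \cite[Theorem 3.2]{Cao} (Proposition~\ref{prop:occ}).
\item For event-driven dynamics, we obtain exactness and policy independence
together, for every reward range (Theorem~\ref{thm:event}). In particular, robust
RL over a relative-entropy set of transition rates equals one entropy-regularized
control problem in the nominal model, with two extra scalar state variables.
\end{itemize}

\subsection{Closely Related Works}

\para{Robust RL}
Rectangular uncertainty sets admit dynamic programming \cite{Iyengar,Nilim},
whereas policy evaluation over non-rectangular sets of stationary kernels is
NP-hard in general \cite{Wiesemann}. Occupancy-weighted relative entropy sets
appear in \cite{LSK}. Lagrangian duals for trajectory-level sets in finite
non-Markovian models appear in \cite{Huang}. Policy gradient methods for robust
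control in continuous time are developed in \cite{Veeravalli}.

\para{Entropy-regularized RL and robustness}
The logarithmic reward and the change-of-measure argument are due to Eysenbach and
Levine \cite{EL}. The continuous-time form that we use is from \cite{Cao}. Derman,
Geist and Mannor \cite{Derman} represent rectangular transition uncertainty by a
regularizer that involves the value function. Ashlag et al.\
\cite[Section 4.1]{Ashlag} show that a nonzero additive regularizer cannot
represent transition uncertainty if the regularizer and the set are both
independent of the reward. Theorem~\ref{thm:event} is compatible with this, since
its objective is nonlinear in the reward. The worst-case model in
Theorem~\ref{thm:saddle} makes the agent indifferent between policies, an idea
from the literature on reward robustness \cite{Ortega,Husain,Brekelmans}.

\para{Duality for logarithmic utility}
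In one period, the worst mean over a reverse relative entropy ball is an optimized
shifted geometric mean \cite{VanParys}. Our dual problems are dynamic versions of
this formula. Their structure is borrowed from utility maximization with random
endowment \cite{CSW,KZ}, and Lemma~\ref{lem:reserve} is a form of the optional
decomposition theorem \cite{Kramkov}. We also use the sequence form of a policy
\cite{vonStengel} and the minimax argument of Fan \cite{Fan}. We prove the
versions of these tools that we need.

\section{Problem Formulation}

\para{Entropy-regularized CTMDP}
Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces. Fix an initial law
$\rho$, a reference policy $\mu(\dd a|s)$, a discount rate $r>0$ and a temperature
$\tau>0$. The nominal model $\theta$ consists of a rate kernel
$\lambda(\dd s'|s,a)$ and a Borel reward $R(s,a)$ such that, for some
$\Lambda\in(0,\infty)$,
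\[
\lambda(\mathcal S|s,a)\le\Lambda,\qquad 0<\inf R\le\bar R:=\sup R<\infty .
\]
Self-transitions are allowed. We write
$\mathcal L^au(s)=\int(u(s')-u(s))\,\lambda(\dd s'|s,a)$.

A trajectory consists of $S_0$ and a nonexplosive sequence
$(T_n,A_n,S_{T_n})_{n\ge1}$ of event times, actions and new states, with $T_0=0$.
The state $S_t$ is constant between events. We work on the space $\Omega$ of
trajectories with its natural filtration $(\mathcal F_t)$. Functions of $(s,a)$
are evaluated at $(S_{t-},a)$.

A \emph{policy} is a predictable probability density $\pi_t(a)$ with respect to
$\mu(\cdot|S_{t-})$. We write $\pi_t(\dd a)=\pi_t(a)\mu(\dd a|S_{t-})$, and call
$\pi$ stationary if $\pi_t(a)=\pi(S_{t-},a)$. Under $\PP^\pi$, events have
intensity $\pi_t(\dd a)\lambda(\dd s'|S_{t-},a)$. On the predictable subsets of
$(0,\infty)\times\Omega\times\mathcal A$, define the probability measure
\[
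\QQ^\pi(\dd t,\dd\omega,\dd a)=re^{-rt}\,\dd t\;\PP^\pi(\dd\omega)\,\pi_t(\dd a),
\qquad \av{F}^\pi:=\int F\,\dd\QQ^\pi .
\]
The occupancy measure $\nu^\pi$ is the law of $(S_{t-},a)$ under $\QQ^\pi$. Let
\[
K(\pi\|\pi')=\E^\pi\int_0^\infty e^{-rt}\,\KL(\pi_t\|\pi'_t)\,\dd t,\qquad
K(\pi)=K(\pi\|\mu),\qquad \Pi=\{\pi:K(\pi)<\infty\}.
\]
For a positive predictable $F$, the entropy-regularized objective with running
reward $r\log F$ is
\begin{equation}\label{eq:L}
L_\tau(\pi;F)=\av{\log F}^\pi-\tau K(\pi).
\end{equation}

\para{Policy Robustness in CTMDP}
Fix Borel functions $R_-\le R\le R_+$ with values in $[0,\infty]$. The class
$\Theta$ of perturbed models consists of all pairs $\tth=(z,\tilde R)$ of positive
predictable functions $z_t(a,s')$ and $\tilde R_t(a)$ such that
$R_-\le\tilde R\le R_+$, and $\log z$ and $\log\tilde R$ are bounded. The bounds
may depend on the model. The perturbed rates are
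$\tilde\lambda_t(\dd s'|a)=z_t(a,s')\lambda(\dd s'|S_{t-},a)$. The two extreme
cases are \emph{unrestricted rewards}, $R_-=0$ and $R_+=\infty$, and
\emph{transition-only perturbations}, $R_-=R_+=R$. Every parametric family in
\cite[Theorem 3.6]{Cao} lies in $\Theta$ if $R_\pm$ are taken to be the envelopes
of its rewards.

A subscript $\tth$ means that $\tilde\lambda$ replaces $\lambda$. The normalized
value of a policy is
\[
V(\pi;\tth)=\av{\tilde R}^\pi_\tth
=r\,\E^\pi_\tth\int_0^\infty e^{-rt}\int\tilde R_t(a)\,\pi_t(\dd a)\,\dd t .
\]
The perturbation cost and the local robust set of \cite{Cao} are
\begin{gather*}
c_t(a)=\int\big(z_t(a,s')-1-\log z_t(a,s')\big)\lambda(\dd s'|S_{t-},a)
-r\log\frac{\tilde R_t(a)}{R(S_{t-},a)},\\
\mathcal C^\pi_{\tau,\varepsilon}=\Big\{\tth\in\Theta:
\Big\langle\tau\log\int e^{c_t(b)/\tau}\mu(\dd b|S_{t-})\Big\rangle^\pi
\le\varepsilon\Big\},\qquad\varepsilon\ge0 .
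\end{gather*}
For finite spaces and stationary policies and models, \cite[Theorem 3.6]{Cao}
states that
\begin{equation}\label{eq:old}
V(\pi;\tth)\ge\exp\big(L_\tau(\pi;R)-\varepsilon/r\big),
\qquad\tth\in\mathcal C^\pi_{\tau,\varepsilon}.
\end{equation}
With $D(\pi;\tth)=\av{c}^\pi/r$, our robust sets are
\begin{equation}\label{eq:sets}
\mathcal D^\pi_{\tau,\varepsilon}
=\big\{\tth\in\Theta:D(\pi;\tth)-\tau K(\pi)\le\varepsilon/r\big\},
\qquad
\U=\bigcap_{\pi\in\Pi}\mathcal D^\pi_{\tau,\varepsilon}.
\end{equation}
Both contain $\theta$ and are nondecreasing in $\tau$. The Gibbs inequality
\[
\int c_t\,\dd\pi_t-\tau\KL(\pi_t\|\mu)\le\tau\log\int e^{c_t/\tau}\dd\mu
\]
gives $\mathcal C^\pi_{\tau,\varepsilon}\subseteq\mathcal D^\pi_{\tau,\varepsilon}$.
It also shows that $\U$ contains every model satisfying
\begin{equation}\label{eq:rect}
\tau\log\int e^{c_t(a)/\tau}\mu(\dd a|S_{t-})\le\varepsilon\qquad\text{for all }t .
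\end{equation}
The set $\U$ does not depend on the policy being evaluated. A model belongs to it
when the optimal entropy-regularized value of the reward $c$ is at most
$\varepsilon/r$.

\section{Main Theoretical Results}

We first treat unrestricted rewards, then arbitrary reward ranges for a given
policy, and finally arbitrary reward ranges on a policy-independent set. All
proofs are in Appendix~\ref{app:proofs}.

\subsection{Exact Robustness under Joint Perturbations of Dynamics and Rewards}

The soft Bellman equation
\begin{equation}\label{eq:bellman}
rv(s)=\tau\log\int\exp\Big(\frac{r\log R(s,a)+\mathcal L^av(s)}{\tau}\Big)\mu(\dd a|s)
\end{equation}
has a unique bounded Borel solution. The stationary policy
$\pi^*=\exp((r\log R+\mathcal L^av-rv)/\tau)$ maximizes $L_\tau(\cdot;R)$ over
$\Pi$; see Appendix~\ref{app:saddle}. For $\alpha\in(0,1)$ and probability
measures $\nu,\nu'$ with densities $p,q$ relative to a common measure, let
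$H_\alpha(\nu,\nu')=\int p^\alpha q^{1-\alpha}$. This number is less than one
unless $\nu=\nu'$.

\begin{theorem}\label{thm:saddle}
Let rewards be unrestricted, let $\varepsilon\ge0$, and put
$V^*=\exp(L_\tau(\pi^*;R)-\varepsilon/r)$. Then
\begin{equation}\label{eq:saddle}
\max_{\pi\in\Pi}\inf_{\tth\in\U}V(\pi;\tth)
=\min_{\tth\in\U}\sup_{\pi\in\Pi}V(\pi;\tth)=V^* .
\end{equation}
With $\alpha=(r+\Lambda)/(r+\Lambda+\tau)$, every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:twosided}
V^*e^{-\tau K(\pi\|\pi^*)}\le\inf_{\tth\in\U}V(\pi;\tth)
\le V^*H_\alpha(\nu^\pi,\nu^{\pi^*})^{1/\alpha}.
\end{equation}
In particular, $\pi^*$ is the unique stationary maximin policy, up to its values
on a set of states of zero occupancy.
\end{theorem}

Thus the right-hand side of \eqref{eq:old}, maximized over policies, is the value
of a zero-sum game. The theorem also compares $\pi^*$ directly with greedy
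policies. Suppose that $\mathcal A$ is finite and that $\pi^*$ never gives an
action probability above $p_{\max}$. Then $H_\alpha\le p_{\max}^{1-\alpha}$ for
every deterministic stationary policy, so its robust value is at most
$p_{\max}^{\tau/(r+\Lambda)}V^*$.

\begin{remark}
The upper bounds use only stationary models with nominal rates. Hence
Theorem~\ref{thm:saddle} also holds if $\U$ is restricted to stationary models.
However, the worst model for $\pi^*$ has a constant reward, which an application
may rule out. The remaining results address this case.
\end{remark}

\subsection{Sharp Certificates for a Given Policy}

\para{Certificates with State Transition Intensity}
The loss in \eqref{eq:old} comes from Jensen's inequality. We reduce it by letting
the agent smooth its reward before taking the logarithm. The agent records $YR$ in
place of $R$ and pays for the difference from a reserve. Put
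\[
\psi(x)=R_+\max(x,0)-R_-\max(-x,0),\qquad\infty\cdot0=0,
\]
so that $\psi(x)$ is the supremum of $\tilde Rx$ over the reward range.

A \emph{certificate} for $\pi$ is a pair $(Y,W)$. Here $Y_t(a)>0$ is predictable
with $\log Y\in L^1(\QQ^\pi)$. The reserve $W$ is adapted and locally absolutely
continuous, $W_0$ is integrable, and $\PP^\pi$-a.s.
\begin{equation}\label{eq:reserve1}
\dd W_t=r(W_t-g_t)\,\dd t,\qquad
g_t=\int\psi\big(Y_t(a)-1\big)\pi_t(\dd a),\qquad
W_t\ge-\bar R\ \text{ for all }t .
\end{equation}
These conditions involve no perturbed dynamics.

\begin{theorem}\label{thm:fixed}
For every reward range, every $\pi\in\Pi$ and every $\varepsilon>0$,
\begin{equation}\label{eq:fixed}
\inf_{\tth\in\mathcal D^\pi_{\tau,\varepsilon}}V(\pi;\tth)
=\sup_{(Y,W)}\Big\{\exp\big(L_\tau(\pi;YR)-\varepsilon/r\big)-\E[W_0]\Big\},
\end{equation}
where the supremum is over certificates for $\pi$. The inequality $\ge$ also holds
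for $\varepsilon=0$.
\end{theorem}

Since $\mathcal C^\pi_{\tau,\varepsilon}\subseteq\mathcal D^\pi_{\tau,\varepsilon}$,
the certificate $Y\equiv1$, $W\equiv0$ gives \eqref{eq:old}. A constant reserve
already gives a bound that tends to the nominal value as the budget vanishes.

\begin{proposition}\label{prop:var}
Consider transition-only perturbations. Let $\pi\in\Pi$ and
$\delta=\varepsilon/r+\tau K(\pi)$. Then
\[
\inf_{\tth\in\mathcal D^\pi_{\tau,\varepsilon}}V(\pi;\tth)
\ge(1-2\delta)V(\pi;\theta)-\sqrt{2\delta\operatorname{Var}_{\nu^\pi}(R)} .
\]
\end{proposition}

For comparison, the right-hand side of \eqref{eq:old} is $e^{-\delta}$ times the
geometric mean of $R$ under $\nu^\pi$.

\para{Certificates with State Occupancy Measure}
The second robust set of \cite{Cao} can be treated in closed form. Let the spaces
be finite and let policies and models be stationary. Let $d$ and $\tilde d$ be the
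normalized state occupancies of $\pi$ under $\theta$ and $\tth$. The set
$\widetilde{\mathcal C}^\pi_{\tau,\varepsilon}$ is defined by
\begin{equation}\label{eq:occset}
\sum_{s,a}d(s)\mu(a|s)
\Big(\frac{d(s)R(s,a)}{\tilde d(s)\tilde R(s,a)}\Big)^{1/\tau}\le e^{\varepsilon/\tau}.
\end{equation}
On this set, \cite[Theorem 3.2]{Cao} gives
$V(\pi;\tth)\ge\exp(\av{\log R-\tau\log\pi}^\pi-\varepsilon)$. Recall that
$\pi(s,a)$ denotes the density relative to $\mu$.

\begin{proposition}\label{prop:occ}
In this setting,
\[
\inf_{\tth\in\widetilde{\mathcal C}^\pi_{\tau,\varepsilon}}V(\pi;\tth)\ge
e^{-\varepsilon}\Big(\sum_{s,a}d(s)\mu(a|s)\big(\pi(s,a)R(s,a)\big)^{\frac1{1+\tau}}\Big)^{1+\tau},
\]
with equality if $\pi>0$ and rewards are unrestricted. This bound is strictly
larger than that of \cite[Theorem 3.2]{Cao}, unless $R\pi^{-\tau}$ is
$\nu^\pi$-a.s.\ constant, in which case the two agree.
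\end{proposition}

\subsection{Exact Robustness under Event-Driven Perturbations}

We now adopt the arrival-driven structure of \cite[Appendix B.1]{Cao}, with a
constant nominal clock. The clock rings, an action is drawn, and then the next
state is drawn. A perturbation may change both the clock and the law of the next
state.

\begin{assumption}\label{ass:event}
$\lambda(\mathcal S|s,a)=\Lambda$ for all $(s,a)$.
\end{assumption}

Let $\Theta^{\mathrm{ev}}$ consist of the models in $\Theta$ for which
$\tilde\lambda_t(\mathcal S|a)$ does not depend on $a$, and let
$\Uev=\U\cap\Theta^{\mathrm{ev}}$. Any nominal model and any stationary
perturbation can be put in this form by adding self-transitions, with $\Lambda$
large. This preserves the values of stationary policies and adds $O(1/\Lambda)$ to
the cost $c$ of that perturbation.

Fix $\pi\in\Pi$. A \emph{training policy} is a policy $\sigma\in\Pi$ with
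$\QQ^\pi\ll\QQ^\sigma$. Its importance weights are
\[
m_t=\prod_{n\ge1:\,T_n\le t}\frac{\pi_{T_n}(A_n)}{\sigma_{T_n}(A_n)},\qquad
\hat m_t(a)=m_{t-}\frac{\pi_t(a)}{\sigma_t(a)},
\]
where a ratio with zero denominator is set to zero. For $n\ge0$, let
$\mathcal H_n$ be generated by $\mathcal F_{T_n}$ and $T_{n+1}$, and let
$\mathcal G_{n+1}$ be generated by $\mathcal H_n$ and $A_{n+1}$. Put
$\mathcal G_0=\mathcal F_0$.

An \emph{off-policy certificate} for $\pi$ is a triple $(\sigma,Y,W)$. Here
$\sigma$ is a training policy and $Y>0$ is predictable with
$\log Y\in L^1(\QQ^\sigma)$. The reserve $W$ is adapted and c\`adl\`ag, $W_0$ is
integrable, and the following hold $\PP^\sigma$-a.s.:
\begin{enumerate}[label=(\roman*),leftmargin=10mm]
\item between events, $\dd W_t=r(W_t-g_t)\,\dd t$, where
$g_t=\int\psi(Y_t(a)-\hat m_t(a))\,\sigma_t(\dd a)$;
\item for $n\ge1$, $W_{T_n}$ is $\mathcal G_n$-measurable and
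$\E^\sigma[W_{T_n}|\mathcal H_{n-1}]\le W_{T_n-}$;
\item $W_t\ge-\bar Rm_t$ for all $t$.
\end{enumerate}
Condition (ii) lets the agent place fair bets on its own random action, whose law
the adversary cannot change.

\begin{theorem}\label{thm:event}
Suppose that Assumption~\ref{ass:event} holds. For every reward range, every
$\pi\in\Pi$ and every $\varepsilon>0$,
\begin{equation}\label{eq:event}
\inf_{\tth\in\Uev}V(\pi;\tth)
=\sup_{(\sigma,Y,W)}\Big\{\exp\big(L_\tau(\sigma;YR)-\varepsilon/r\big)-\E[W_0]\Big\},
\end{equation}
where the supremum is over off-policy certificates for $\pi$. The inequality $\ge$
also holds for $\varepsilon=0$.
\end{theorem}

For transition-only perturbations, the rates allowed by $\Uev$ depend on neither
$\pi$ nor $R$. Taking the supremum over $\pi$ in \eqref{eq:event} turns robust RL
over this set into a single maximization. For each initial reserve, one maximizes
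the entropy-regularized objective \eqref{eq:L} under the nominal dynamics, with
state $(S_t,m_t,W_t)$. If $(\pi,\sigma,Y,W)$ comes within $\gamma$ of the overall
supremum, then $\pi$ is $\gamma$-optimal for the robust problem. The entropy
penalty is charged to the training policy $\sigma$, and the deployed policy $\pi$
is a reweighting of it.

\subsection{Illustration for a Two-State Model}

\begin{example}
Let $\mathcal S=\{0,1\}$ and $|\mathcal A|=k$, with $\rho$ and $\mu$ uniform. Take
$r=1$, $\Lambda=9$ and $\varepsilon=0.02$. At each event the next state is
uniform, whatever the action. Let $R(0,\cdot)=b\in(0,1)$ and $R(1,\cdot)=1$, and
consider transition-only perturbations.

The entropy-regularized optimal policy is $\pi^*=\mu$. For this policy,
\eqref{eq:old} gives $e^{-0.02}\sqrt b$. On the same set, and also on $\Uev$,
Proposition~\ref{prop:var} gives $0.48(1+b)-0.1(1-b)\ge0.38$. The ratio of the two
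bounds tends to infinity as $b\to0$.

Now fix a deterministic stationary policy. For the action that it selects in each
state, lower the probability of moving to state $1$ to $0.01$. The cost of this
action does not depend on $k$, and all other actions have cost zero. By
\eqref{eq:rect}, this model lies in $\Uev$ when $k$ is large. The occupancy of
state $1$ becomes $0.1\cdot0.5+0.9\cdot0.01$. Hence every deterministic stationary
policy has robust value at most $b+0.059$, while $\pi^*$ has at least $0.38$.
\end{example}

\section{Conclusion}

The lower bound of \cite{Cao} is one member of an exact duality. With unrestricted
rewards, ordinary entropy regularization of the logarithmic reward solves a robust
problem with a policy-independent set. With restricted rewards, a reserve account
closes the gap for each policy. For event-driven dynamics, adding an importance
weight closes it on a policy-independent set.

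\para{Limitations and Future Work}
The equalities \eqref{eq:fixed} and \eqref{eq:event} use history-dependent
perturbations. For stationary or parametric subfamilies, and for the smaller set
$\mathcal C^\pi_{\tau,\varepsilon}$, they give lower bounds. We do not claim that
$\pi^*$ itself is maximin when rewards are restricted. Learning algorithms for the
augmented problems, numerical experiments, and extensions to unbounded rates and
diffusions are left for future work.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Change of measure}

We use three standard facts about marked point processes \cite{Jacod}. First, the
initial law and a bounded predictable intensity determine a unique law on
$\Omega$. Second, if the next event has conditional law $G_n(\dd t,\dd x)$ given
$\mathcal F_{T_n}$, then the compensator on $(T_n,T_{n+1}]$ is
$G_n(\dd t,\dd x)/G_n(T_{n+1}\ge t)$. Third, $\PP^\pi_\tth$ is equivalent to
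$\PP^\pi$ on each $\mathcal F_t$, with density
\begin{equation}\label{eq:Z}
Z_t=\prod_{n\ge1:\,T_n\le t}z_{T_n}(A_n,S_{T_n})\,
\exp\Big(-\int_0^t\!\!\iint(z_u(a,s')-1)\lambda(\dd s'|S_{u-},a)\pi_u(\dd a)\,\dd u\Big).
\end{equation}
Associate with a model the predictable function $X_t(a)=Z_{t-}\tilde R_t(a)$. The
nominal model has $X=R$. Under Assumption~\ref{ass:event}, and for
$\tth\in\Theta^{\mathrm{ev}}$, neither $Z$ nor $X$ depends on the policy.

\begin{lemma}\label{lem:X}
For every policy $\pi$ and every $\tth\in\Theta$, we have $\log X\in L^1(\QQ^\pi)$
and
\begin{equation}\label{eq:X}
V(\pi;\tth)=\av{X}^\pi,\qquad D(\pi;\tth)=\av{\log(R/X)}^\pi .
\end{equation}
For fixed $\pi$, the functions $X$ arising from $\Theta$ form a convex set. So do
those arising from $\Theta^{\mathrm{ev}}$.
\end{lemma}

\begin{proof}
Let $N_t$ count the events up to time $t$. For a constant $C$ depending on the
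model,
\begin{equation}\label{eq:growth}
|\log X_t(a)|\le C(1+t+N_{t-}),
\end{equation}
which gives integrability. The first identity is the change of measure. For the
second, the compensation formula gives
\[
-\E^\pi\log Z_t=\E^\pi\int_0^t\iint(z_u-1-\log z_u)\,\dd\lambda\,\dd\pi_u\,\dd u .
\]
Integrate against $re^{-rt}\dd t$, apply Fubini's theorem, and add
$\av{\log(R/\tilde R)}^\pi$. This is the computation in \cite{Cao}.

Given two models and $h\in(0,1)$, put $Z=(1-h)Z^0+hZ^1$ and
$\kappa_t=hZ^1_{t-}/Z_{t-}$. Define $z=(1-\kappa)z^0+\kappa z^1$ and
$\tilde R=(1-\kappa)\tilde R^0+\kappa\tilde R^1$. This model lies in $\Theta$. It
lies in $\Theta^{\mathrm{ev}}$ if the two given models do, because $\kappa$ does
not depend on the action. The process $Z$ is multiplied by $z$ at events, and
satisfies $\dot Z=-Z\iint(z-1)\,\dd\lambda\,\dd\pi$ between them. Hence $Z$ is the
density \eqref{eq:Z} of this model, and $X=(1-h)X^0+hX^1$.
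\end{proof}

Let $\tth\in\mathcal D^\sigma_{\tau,\varepsilon}$ and $\log Y\in L^1(\QQ^\sigma)$.
Jensen's inequality and \eqref{eq:X} give
\begin{equation}\label{eq:jensen}
\av{XY}^\sigma\ge\exp\big(\av{\log(YR)}^\sigma-D(\sigma;\tth)\big)
\ge\exp\big(L_\tau(\sigma;YR)-\varepsilon/r\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:saddle}}\label{app:saddle}

\begin{proof}
Equation \eqref{eq:bellman} is the fixed point equation of the map
\[
v\longmapsto\frac{\tau}{r+\Lambda}\log\int
\exp\Big(\frac{r\log R+\mathcal L^av+\Lambda v}{\tau}\Big)\dd\mu .
\]
This map is monotone, and adding a constant $x$ to $v$ adds $\Lambda x/(r+\Lambda)$
to its image. It is therefore a contraction in the supremum norm. For bounded
Borel $u$, Dynkin's formula reads
\begin{equation}\label{eq:dynkin}
r^{-1}\av{ru-\mathcal L^au}^\sigma=\rho(u).
\end{equation}
Since $r\log R=\tau\log\pi^*+rv-\mathcal L^av$, it follows that
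\begin{equation}\label{eq:gap}
L_\tau(\sigma;R)=\rho(v)-\tau K(\sigma\|\pi^*),\qquad\sigma\in\Pi .
\end{equation}
So $\pi^*$ is optimal and $\log V^*=\rho(v)-\varepsilon/r$. The lower bound in
\eqref{eq:twosided} follows from \eqref{eq:gap} and \eqref{eq:jensen} with $Y=1$.

Write $\nu^*=\nu^{\pi^*}$. We claim that, for bounded Borel $\phi$ on
$\mathcal S\times\mathcal A$ and $\sigma\in\Pi$,
\begin{equation}\label{eq:DV}
\nu^\sigma(\phi)\le\log\nu^*(e^\phi)+(r+\Lambda)K(\sigma\|\pi^*).
\end{equation}
Let $e^{u(s)}$ be the normalized nominal value of $\pi^*$ for the reward $e^\phi$,
started from $s$. Then $u$ is bounded, $\rho(e^u)=\nu^*(e^\phi)$, and
\begin{equation}\label{eq:resolvent}
\int\big[r(e^{\phi}-e^u)+\mathcal L^ae^u\big]\,\pi^*\,\dd\mu=0 .
\end{equation}
For $p\ge0$, $q>0$ and real $x$, we have $px\le k(p,q)+q(e^x-1)$, where
$k(p,q)=p\log(p/q)-p+q\ge0$. Take $p=\sigma_t(a)$ and $q=\pi^*(s,a)$, with
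$s=S_{t-}$. Apply the inequality to $x=\phi(s,a)-u(s)$ with weight $r$, and to
$x=u(s')-u(s)$ with weight $\lambda(\dd s'|s,a)$. Integrating over $\mu$ and using
\eqref{eq:resolvent}, we get
\[
\int\big[r(\phi-u)+\mathcal L^au\big]\dd\sigma_t\le(r+\Lambda)\KL(\sigma_t\|\pi^*_t).
\]
By \eqref{eq:dynkin}, $\nu^\sigma(\phi)-\rho(u)\le(r+\Lambda)K(\sigma\|\pi^*)$.
Since $\rho(u)\le\log\rho(e^u)$, the claim follows.

Put $\beta=\tau/(r+\Lambda)$. Let $\theta_\phi$ be the model with nominal rates and
reward $V^*e^{-\beta\phi}\nu^*(e^\phi)^\beta$. By \eqref{eq:gap} and \eqref{eq:DV},
for every $\sigma\in\Pi$,
\[
D(\sigma;\theta_\phi)-\tau K(\sigma)
=\frac\varepsilon r-\tau K(\sigma\|\pi^*)
+\beta\big(\nu^\sigma(\phi)-\log\nu^*(e^\phi)\big)\le\frac\varepsilon r .
\]
Thus $\theta_\phi\in\U$, and
$V(\pi;\theta_\phi)=V^*\nu^\pi(e^{-\beta\phi})\,\nu^*(e^\phi)^\beta$. For $\phi=0$,
every policy has value $V^*$. Together with the lower bound for $\pi^*$, this
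proves \eqref{eq:saddle}.

Finally, let $p,q\le1$ be densities of $\nu^\pi,\nu^*$ relative to
$\nu^\pi+\nu^*$, and take $e^\phi=((p+h)/(q+h))^\alpha$ with $h>0$. Since
$\alpha\beta=1-\alpha$, both $\nu^\pi(e^{-\beta\phi})$ and $\nu^*(e^\phi)$ are at
most $\int(p+h)^\alpha(q+h)^{1-\alpha}$. Letting $h\downarrow0$ and using
$1+\beta=1/\alpha$ gives the upper bound in \eqref{eq:twosided}. A maximin policy
must therefore have $\nu^\pi=\nu^*$. For a stationary policy, this determines its
action distribution at almost every state.
\end{proof}

\subsection{Three auxiliary lemmas}

The first lemma produces the multiplier $Y$. We use \cite[Lemma A1.1]{DS}: for any
nonnegative random variables $X_n$, there are finite convex combinations of
$X_n,X_{n+1},\dots$ that converge almost surely in $[0,\infty]$.

\begin{lemma}\label{lem:log}
On a probability space, let $m\ge0$ be a random variable. Let $\mathcal X$ be a
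nonempty convex set of positive random variables $X$ with $mX$ and $\log X$
integrable. Let $\eta>0$, put $F(X)=\E[mX]-\eta\,\E\log X$, and suppose that
$I=\inf_{\mathcal X}F>-\infty$. Then there are $w\in\mathbb R$ and $Y>0$, with
$\log Y$ integrable, such that
\[
\E[X(Y-m)]\le w\quad\text{for all }X\in\mathcal X,
\qquad \eta\big(1+\E\log(Y/\eta)\big)-w\ge I .
\]
\end{lemma}

\begin{proof}
Take a minimizing sequence $X_n$. The numbers $\E[mX_n]$ are bounded, because
\[
I\le F\big(\tfrac12(X_n+X_1)\big)
\le F(X_n)-\tfrac12\E[mX_n]+\tfrac12\E[mX_1]+\eta\log2 .
\]
Pass to a subsequence and then to convex combinations. Since $F$ is convex, we may
assume that $F(X_n)\to I$, that $\E[mX_n]\to v$ for some real $v$, and that
$X_n\to X^*\in[0,\infty]$ almost surely.

Fix $X\in\mathcal X$ and $h\in(0,\frac12]$. The inequality
$F((1-h)X_n+hX)\ge I$ can be written in the two forms
\begin{align*}
\eta\,\E\log\big((1-h)X_n+hX\big)&\le(1-h)\E[mX_n]+h\E[mX]-I,\\
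\eta\,\E\log\big(1-h+hX/X_n\big)&\le F(X_n)-I+h\big(\E[mX]-\E[mX_n]\big).
\end{align*}
The integrands are bounded below by $\log(hX)$ and $\log(1-h)$ respectively, so
Fatou's lemma applies to both. The first form shows that $(\log X^*)^+$ is
integrable. Letting $h\downarrow0$, it also gives $\eta\,\E\log X^*\le v-I$. The
second form gives
\[
\eta\,\E\big[h^{-1}\log(1-h+hX/X^*)\big]\le\E[mX]-v ,
\]
so $X^*>0$ almost surely. As $h\downarrow0$, the integrand increases to $X/X^*-1$
and is at least $-2\log2$. With $Y=\eta/X^*$ and $w=\eta-v$, monotone convergence
gives $\E[XY]\le\E[mX]+w$.

In particular $XY$ is integrable, and hence so is $(\log Y)^+$. The negative part
of $\log Y$ is integrable because $(\log X^*)^+$ is. Finally,
$\eta(1+\E\log(Y/\eta))-w=v-\eta\,\E\log X^*\ge I$.
\end{proof}

We prove Theorems~\ref{thm:fixed} and~\ref{thm:event} together. Fix $\pi\in\Pi$
and distinguish two cases.
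\begin{enumerate}[label=(\Roman*),leftmargin=10mm]
\item The admissible models are $\Theta$. We take $\sigma=\pi$ and $m=\hat m=1$,
and a reserve is a process as in \eqref{eq:reserve1}. In this case we put
$\mathcal G_n=\mathcal F_{T_n}$ and $\mathcal H_n=\mathcal F_{T_{n+1}}$.
\item Assumption~\ref{ass:event} holds and the admissible models are
$\Theta^{\mathrm{ev}}$. Here $\sigma$ is a training policy, and a reserve is a
process as in (i)--(iii).
\end{enumerate}
In both cases $\mathcal G_n\subseteq\mathcal H_n\subseteq\mathcal G_{n+1}$. In
case (II), a policy affects only the laws of the actions, so
\[
M^\sigma_t(a):=\frac{\dd\QQ^\sigma}{\dd\QQ^\mu}
=\sigma_t(a)\prod_{n\ge1:\,T_n<t}\sigma_{T_n}(A_n).
\]
Since $\QQ^\pi\ll\QQ^\sigma$, it follows that $\hat m=\dd\QQ^\pi/\dd\QQ^\sigma$,
and that $\int\hat m_t\,\dd\sigma_t=m_{t-}$ holds $\dd t\otimes\PP^\sigma$-a.e. By
the compensation formula this identity also holds at the event times, so
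$\E^\sigma[m_{T_n}|\mathcal H_{n-1}]=m_{T_n-}$. Recall that in case (II) the
density $Z$ does not depend on the policy. Thus, in both cases, every admissible
model satisfies
\begin{equation}\label{eq:weights}
V(\pi;\tth)=\av{\hat mX}^\sigma,\qquad
\av{m_{t-}}^\sigma_\tth=\av{\hat m}^\sigma_\tth=1 .
\end{equation}

The second lemma identifies the least initial reserve.

\begin{lemma}\label{lem:reserve}
In either case, fix $\sigma$ and a predictable $Y>0$. Let
$w^*=\sup_\tth\av{g}^\sigma_\tth$, where the supremum is over all admissible
models. Every reserve satisfies $\E[W_0]\ge w^*$. If $w^*<\infty$, some reserve
satisfies $\E[W_0]\le w^*$.
\end{lemma}

\begin{proof}
Since $\psi(x)\ge Rx$, the predictable process $f_t=g_t+\bar Rm_{t-}$ is
nonnegative. By \eqref{eq:weights}, $\sup_\tth\av{f}^\sigma_\tth=w^*+\bar R$. Put
$\xi_n=\int_0^{T_{n+1}}re^{-rt}f_t\,\dd t$, which is $\mathcal H_n$-measurable.
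Expectations without a subscript are under $\PP^\sigma$.

\emph{Step 1: necessity.} For a reserve $W$, let
\begin{equation}\label{eq:Gamma}
\Gamma_t=e^{-rt}(W_t+\bar Rm_t)+\int_0^tre^{-ru}f_u\,\dd u .
\end{equation}
This process is constant between events and is at least the integral in
\eqref{eq:Gamma}. In case (I) it is constant throughout. Equivalence of the laws
on each $\mathcal F_t$ then gives $\av{f}^\sigma_\tth\le\E[\Gamma_0]$.

In case (II), $\E[\Gamma_{T_{n+1}}|\mathcal H_n]\le\Gamma_{T_n}$, and
$\Gamma_{T_{n+1}}$ is $\mathcal G_{n+1}$-measurable. Under every admissible model,
the law of $A_{n+1}$ given $\mathcal H_n$ is $\sigma_{T_{n+1}}$. The event times
are finite under both laws, so the laws are equivalent on $\mathcal G_{n+1}$.
Hence the same inequality holds under $\PP^\sigma_\tth$, and
$\E_\tth[\xi_n]\le\E_\tth[\Gamma_{T_n}]\le\E[\Gamma_0]$. Let $n\to\infty$. In both
cases we obtain $w^*+\bar R\le\E[\Gamma_0]=\E[W_0]+\bar R$.

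\emph{Step 2: a supply of admissible models.} For $0\le n\le k$, let $\Delta_n>0$
be $\mathcal H_n$-measurable, with $\log\Delta_n$ bounded and
$\E[\Delta_n|\mathcal G_n]=1$. We claim that $\Delta_0\cdots\Delta_k\,\PP^\sigma$
is the law of an admissible model under the policy $\sigma$.

In case (I), regard $\Delta_n$ as a function $\Delta_n(t,a,s')$ of the next event,
given the past. On $(T_n,T_{n+1}]$ the intensity is multiplied by
\[
z_t(a,s')=\frac{\Delta_n(t,a,s')}{\E[\Delta_n\,|\,\mathcal F_{T_n},\,T_{n+1}\ge t]},
\]
and $\log z$ is bounded. In case (II), write $\Delta_n=\Delta_n'\Delta_n''$ with
$\Delta_n'=\E[\Delta_n|\mathcal F_{T_n}]$. The factor $\Delta_n'$ reweights the law
of $S_{T_n}$ given $\mathcal G_n$. The factor $\Delta_n''$ multiplies the clock
rate on $(T_n,T_{n+1}]$ by
$\Delta_n''(t)/\E[\Delta_n''|\mathcal F_{T_n},T_{n+1}\ge t]$. Both multipliers have
bounded logarithms, and the laws of the actions are unchanged. So the model lies
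in $\Theta^{\mathrm{ev}}$.

\emph{Step 3: sufficiency.} Suppose that $w^*<\infty$. For $k\ge1$, define random
variables with values in $[0,k]$, backwards in $n$, by
\[
B^k_k=\xi_k\wedge k,\qquad
C^k_n=\tfrac1k\log\E\big[e^{kB^k_n}\big|\mathcal G_n\big],\qquad
B^k_{n-1}=\E\big[C^k_n\big|\mathcal H_{n-1}\big].
\]
Apply Step 2 to $\Delta_n=e^{k(B^k_n-C^k_n)}$. Under the resulting model $\tth$,
\[
\E_\tth[B^k_n|\mathcal G_n]=C^k_n+\tfrac1k\E[\Delta_n\log\Delta_n|\mathcal G_n]\ge C^k_n,
\qquad \E_\tth[C^k_{n}|\mathcal H_{n-1}]=B^k_{n-1}.
\]
Therefore $\E[C^k_0]\le\E_\tth[\xi_k]\le w^*+\bar R$.

Put $C_n=\liminf_kC^k_n$, which is $\mathcal G_n$-measurable. Markov's inequality
for $\Delta_n$ gives $\PP^\sigma(B^k_n>C^k_n+k^{-1/2})\le e^{-\sqrt k}$. By the
Borel--Cantelli lemma, $\liminf_kB^k_n\le C_n$ almost surely. Moreover
$B^k_n\ge\xi_n\wedge k$. Indeed, $B^k_k$ has this lower bound, and each operation
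leading from $B^k_k$ to $B^k_n$ preserves an $\mathcal H_n$-measurable lower bound.
Fatou's lemma now gives
\begin{equation}\label{eq:C}
\xi_n\le C_n,\qquad\E[C_{n+1}|\mathcal H_n]\le C_n,\qquad\E[C_0]\le w^*+\bar R .
\end{equation}
In particular, every $C_n$ and every $\xi_n$ is finite almost surely.

In case (II), define $W$ by \eqref{eq:Gamma}, with $\Gamma_t=C_n$ on
$[T_n,T_{n+1})$. Then (i) holds because $\Gamma$ is constant between events.
Property (ii) follows from the second inequality in \eqref{eq:C} and from
$\E[m_{T_n}|\mathcal H_{n-1}]=m_{T_n-}$. Property (iii) follows from the first
inequality. In case (I), $\mathcal H_n=\mathcal G_{n+1}$, so
$\xi_n\le C_n\le C_0$ for all $n$. Here we define $W$ by \eqref{eq:Gamma} with
$\Gamma\equiv C_0$. In both cases $\E[W_0]=\E[C_0]-\bar R\le w^*$.
\end{proof}

The third lemma shows that the entropy penalty gives compactness of the set of
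policies.

\begin{lemma}\label{lem:policies}
Under Assumption~\ref{ass:event}, the set
$\mathcal M=\{M^\sigma:\sigma\text{ a policy}\}$ is convex and closed in
$L^1(\QQ^\mu)$, and
\begin{equation}\label{eq:entropy}
\av{M^\sigma\log M^\sigma}^\mu=(r+\Lambda)K(\sigma).
\end{equation}
For each $X$ arising from $\Theta^{\mathrm{ev}}$, the map
$M\mapsto\av{M\log(R/X)}^\mu$ is bounded and $L^1$-continuous on $\mathcal M$.
\end{lemma}

\begin{proof}
For nonnegative predictable $F$, the compensation formula gives
\begin{equation}\label{eq:comp}
\E^\sigma\sum_{n\ge1}e^{-rT_n}F_{T_n}(A_n)=\frac\Lambda r\av{F}^\sigma .
\end{equation}
Every $M\in\mathcal M$ is nonnegative and satisfies, almost everywhere,
\begin{equation}\label{eq:flow}
\int M_t(a)\,\mu(\dd a|S_{t-})=
\begin{cases}1,&t\le T_1,\\ M_{T_n}(A_n),&T_n<t\le T_{n+1},\ n\ge1.\end{cases}
\end{equation}
Both sides are continuous affine maps of $M\in L^1(\QQ^\mu)$ into $L^1(\QQ^\mu)$.
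For the right side this follows from \eqref{eq:comp}.

Conversely, let $M\ge0$ satisfy \eqref{eq:flow}, and let $\bar M_t$ be the left
side. Put $\sigma_t=M_t/\bar M_t$ if $0<\bar M_t<\infty$, and $\sigma_t=1$
otherwise. Then $M=\sigma\bar M$ almost everywhere. By \eqref{eq:comp}, this
identity and \eqref{eq:flow} also hold almost surely at each $(T_n,A_n)$.
Induction on $n$ gives $M=M^\sigma$. Thus $\mathcal M$ is convex and closed.

Next,
\[
\av{\log M^\sigma}^\sigma=\av{\log\sigma}^\sigma
+\E^\sigma\sum_{n\ge1}e^{-rT_n}\log\sigma_{T_n}(A_n)=rK(\sigma)+\Lambda K(\sigma),
\]
which is \eqref{eq:entropy}. The negative parts here are integrable because
$x\log x\ge-1/e$.

Finally, the law of $(t,N_{t-})$ under $\QQ^\sigma$ does not depend on $\sigma$ and
has finite mean. By \eqref{eq:growth}, the map in the last assertion is a uniform
limit on $\mathcal M$ of the bounded linear functionals obtained by restricting to
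$\{t+N_{t-}\le j\}$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:fixed} and~\ref{thm:event}}

\begin{proof}
Let $\Sigma=\{\pi\}$ in case (I), and $\Sigma=\Pi$ in case (II). Let $\mathcal X$
be the convex set of functions $X$ arising from admissible models. Let $P$ be the
left-hand side of \eqref{eq:fixed} or \eqref{eq:event}, respectively.

\emph{Step 1: every certificate gives a lower bound.} Take a certificate and a
model $\tth$ in the robust set. Then $\tth\in\mathcal D^\sigma_{\tau,\varepsilon}$.
By \eqref{eq:weights}, the definition of $\psi$ and Lemma~\ref{lem:reserve},
\[
\av{XY}^\sigma-V(\pi;\tth)=\av{\tilde R(Y-\hat m)}^\sigma_\tth
\le\av{g}^\sigma_\tth\le\E[W_0].
\]
Together with \eqref{eq:jensen}, this proves the inequality $\ge$ for all
$\varepsilon\ge0$.

Now let $\varepsilon>0$ and $\gamma<P$. We construct a certificate whose value
exceeds $\gamma$.

\emph{Step 2: a Lagrange multiplier.} By \eqref{eq:X}, $P$ is the infimum of
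$\av{X}^\pi$ over $X\in\mathcal X$ subject to
\[
\sup_{\sigma\in\Sigma}G(X,\sigma)\le0,\qquad
G(X,\sigma):=\av{\log(R/X)}^\sigma-\tau K(\sigma)-\varepsilon/r .
\]
The constraint function is convex in $X$. It is finite by Lemmas~\ref{lem:X}
and~\ref{lem:policies}, and it is negative at $X=R$. Put
\[
\Phi_\eta(X,\sigma)=\av{X}^\pi+\eta\,G(X,\sigma),\qquad
\varphi(\eta)=\inf_{X\in\mathcal X}\sup_{\sigma\in\Sigma}\Phi_\eta(X,\sigma).
\]
By Lagrange duality under Slater's condition, $P=\max_{\eta\ge0}\varphi(\eta)$.
For $\eta>0$, the function $x-\eta\log x$ is bounded below, so
\begin{equation}\label{eq:finite}
\varphi(\eta)\ge\inf_{X\in\mathcal X}\Phi_\eta(X,\pi)>-\infty .
\end{equation}
Since $\varphi$ is concave, $\liminf_{\eta\downarrow0}\varphi(\eta)\ge\varphi(0)$.
We may therefore fix $\eta>0$ with $\varphi(\eta)>\gamma$.

\emph{Step 3: a training policy.} We claim that there is $\sigma\in\Sigma$ with
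$\QQ^\pi\ll\QQ^\sigma$ and
\begin{equation}\label{eq:sigma}
\inf_{X\in\mathcal X}\Phi_\eta(X,\sigma)>\gamma .
\end{equation}
In case (I) this is immediate. In case (II), identify a policy $\sigma$ with
$M^\sigma$. By Lemma~\ref{lem:policies}, $\Pi$ is then convex and
$\Phi_\eta(X,\cdot)$ is concave. Fix $\gamma'\in(\gamma,\varphi(\eta))$ and put
\[
\mathcal M_X=\{M^\sigma:\sigma\in\Pi,\ \Phi_\eta(X,\sigma)\ge\gamma'\}.
\]
The entropy \eqref{eq:entropy} is lower semicontinuous in $L^1$ by Fatou's lemma.
Hence each $\mathcal M_X$ is convex and norm closed, and so weakly closed. On
$\mathcal M_R$ the entropy is bounded, because $\eta\tau>0$. Thus $\mathcal M_R$ is
uniformly integrable, and it is weakly compact by the Dunford--Pettis theorem.

Any finitely many sets $\mathcal M_{X_1},\dots,\mathcal M_{X_k}$ have a common
point. Otherwise, the convex set
\[
\{y\in\mathbb R^k:\text{for some }\sigma\in\Pi,\
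y_i\le\Phi_\eta(X_i,\sigma)\text{ for all }i\}
\]
is disjoint from $(\gamma',\infty)^k$. Separation gives weights $t_i\ge0$ with sum
one such that $\sum_it_i\Phi_\eta(X_i,\sigma)\le\gamma'$ for all $\sigma\in\Pi$. By
convexity in $X$, we get $\sup_\sigma\Phi_\eta(\sum_it_iX_i,\sigma)\le\gamma'$.
This contradicts $\varphi(\eta)>\gamma'$.

By compactness, some $M^0$ lies in every $\mathcal M_X$. Define $\sigma$ by
$M^\sigma=(1-h)M^0+hM^\pi$ with $h\in(0,1)$. Then $\sigma\in\Pi$ and
$\QQ^\pi\ll\QQ^\sigma$. For small $h$, concavity and \eqref{eq:finite} give
\eqref{eq:sigma}.

\emph{Step 4: the multiplier and the reserve.} Put
$A=L_\tau(\sigma;R)-\varepsilon/r$. By \eqref{eq:weights},
\[
\Phi_\eta(X,\sigma)=\av{\hat mX}^\sigma-\eta\av{\log X}^\sigma+\eta A .
\]
Apply Lemma~\ref{lem:log} under $\QQ^\sigma$, with the weight $\hat m$. By
\eqref{eq:sigma}, its infimum $I$ satisfies $I+\eta A>\gamma$. We obtain a real
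$w$ and a predictable $Y>0$ with the properties stated there.

For $j\ge1$, let $\tilde R^j=\min(R_+,jR)$ where $Y>\hat m$, and
$\tilde R^j=\max(R_-,R/j)$ elsewhere. If $\tth=(z,\tilde R)$ is admissible, so is
$(z,\tilde R^j)$. Hence $\av{\tilde R^j(Y-\hat m)}^\sigma_\tth\le w$. As
$j\to\infty$, the integrand increases to $\psi(Y-\hat m)$. It is bounded below by
$-\bar R\hat m$, which is integrable by \eqref{eq:weights}. So
$\av{g}^\sigma_\tth\le w$ for every admissible model, and Lemma~\ref{lem:reserve}
gives a reserve with $\E[W_0]\le w$.

Using $e^x\ge\eta(1+x-\log\eta)$, the value of this certificate satisfies
\[
e^{\av{\log Y}^\sigma+A}-\E[W_0]
\ge\eta\big(1+\av{\log(Y/\eta)}^\sigma\big)-w+\eta A\ge I+\eta A>\gamma .
\]
Since $\gamma<P$ was arbitrary, both theorems follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}

\begin{proof}
Write $V_0=V(\pi;\theta)$ and $\varsigma^2=\operatorname{Var}_{\nu^\pi}(R)$. For
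$\kappa>0$, take $Y=1+\kappa/R$. Then $g\equiv\kappa$, so $W\equiv\kappa$ is a
reserve. The second derivative of $\log(x+\kappa)$ is at least $-\kappa^{-2}$ on
$[0,\infty)$. Therefore
$\av{\log(R+\kappa)}^\pi\ge\log(V_0+\kappa)-\varsigma^2/(2\kappa^2)$. Since
$e^{-x}\ge1-x$, the value of this certificate is at least
\[
V_0-(V_0+\kappa)\Big(\delta+\frac{\varsigma^2}{2\kappa^2}\Big).
\]
Apply Theorem~\ref{thm:fixed} with $\kappa=\varsigma/\sqrt{2\delta}$. If
$\varsigma=0$, let $\kappa\downarrow0$ instead. If $\delta=0$, let
$\kappa\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:occ}}

\begin{proof}
Let $\bar\nu(s,a)=d(s)\mu(a|s)$ and $B=\bar\nu\big((\pi R)^{1/(1+\tau)}\big)$. On
the support of $\bar\nu$, put $x=\tilde d\tilde R/d$. Then
$V(\pi;\tth)\ge\bar\nu(\pi x)$. H\"older's inequality and \eqref{eq:occset} give
\[
B^{1+\tau}\le\bar\nu(\pi x)\;\bar\nu\big((R/x)^{1/\tau}\big)^\tau
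\le e^\varepsilon V(\pi;\tth).
\]
If $\pi>0$, keep the nominal rates and take
$\tilde R=e^{-\varepsilon}B^\tau R\,(\pi R)^{-\tau/(1+\tau)}$. This model satisfies
\eqref{eq:occset} with equality, and its value is $e^{-\varepsilon}B^{1+\tau}$.

Finally, $B=\nu^\pi\big((R\pi^{-\tau})^{1/(1+\tau)}\big)$. Jensen's inequality
gives $B^{1+\tau}\ge\exp\av{\log R-\tau\log\pi}^\pi$, with equality exactly when
$R\pi^{-\tau}$ is $\nu^\pi$-a.s.\ constant.
\end{proof}

\end{document}
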